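# SieveML: Depth-Independent Approximation for Submodular Maximization on Accumulation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a monotone submodular function under a hereditary constraint, when the data are randomly partitioned among $m$ machines and then merged once along a tree with branching factor $b$ and $L$ levels.

Our starting point is the GreedyML algorithm of Gopal, Ferdous, Maji, and Pothen. Its expected approximation ratio is at least $\alpha b/(m+b)$, where $\alpha$ is the ratio of the sequential Greedy algorithm. A related scheme of Lucic et al. achieves $\alpha/(L+1)$, but repartitions the data at every level. Both guarantees tend to zero as the tree grows deeper.

We remove the dependence on the tree. On every accumulation tree, our algorithm has ratio $1/2-\varepsilon$ for a cardinality constraint, $0.3178-\varepsilon$ for a matroid, and $\Omega(\alpha^2)$ for any hereditary constraint. For fixed $\varepsilon$, its messages exceed the solution size by at most a polylogarithmic factor. We prove that $1/2$ and $\Theta(\alpha^2)$ are the optimal ratios on deep trees. We also show that the guarantee of GreedyML is tight up to a constant factor, so a new algorithm is necessary.

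## 1 Introduction

We present SieveML, a distributed algorithm for constrained submodular maximization whose approximation ratio does not depend on the number of machines or on the number of accumulation steps.

The RandGreedi algorithm [2] partitions the data at random, runs Greedy on each part, and gathers all partial solutions on one machine. To relieve that machine, GreedyML [12] merges the solutions $b$ at a time along an accumulation tree. Its guarantee, $\alpha b/(m+b)$, decays exponentially with the number of levels, and Gopal et al. ask whether it can be improved. For GreedyML itself, only the constant can be: we give a coverage instance with a cardinality constraint on which its ratio is at most $33b/m$ (Theorem 9).

SieveML keeps the tree, the single random partition, and the single upward pass. It changes what a node computes. Each node continues $O_\varepsilon(\log 2L)$ executions of a streaming algorithm, inherited from randomly chosen children, and prunes an element when nearly all of these executions reject it. An element faces $L$ such tests on its way up, and a union bound would lose a factor of $L$. We use a maximal inequality instead. It shows that the probability of failing *some* test is essentially at most the probability of being rejected by *one* execution that reaches the root. As a result, the root ends with a valid streaming execution that has accounted for any given element with probability $1-\varepsilon$.

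The table compares the guarantees. Ours are proved in Theorem 7.

| Constraint | GreedyML [12] | With repartitioning [19] | This paper |
|---|---|---|---|
| Cardinality | $(1-1/\mathrm e)\frac{b}{m+b}$ | $\frac{1-1/\mathrm e}{L+1}$ | $\frac12-\varepsilon$ |
| Matroid | $\frac{b}{2(m+b)}$ | $\frac1{2(L+1)}$ | $0.3178-\varepsilon$ |
| Hereditary | $\frac{\alpha b}{m+b}$ | $\frac{\alpha}{L+1}$ | $(1-\varepsilon)\max\left\{\frac{\alpha^2}{4+4\alpha},\frac{\alpha}{L+1}\right\}$ |

Theorem 11 shows that the first row is optimal on deep trees and that the last is optimal up to a constant factor.

The price is a larger message. For a cardinality constraint $k\ge\log^3m$, we send $O_\varepsilon(k\log 2L)$ elements where GreedyML sends $k$, and $\log 2L\le1+\log\log m$. If messages are limited to $k$ elements and $k$ is at least polylogarithmic in $m$, we still obtain the ratio $\Omega(1/\log 2L)$ (Corollary 8).

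## 2 Background and Related Work

**Submodular functions.** Let $f$ be a nonnegative monotone submodular function on a set $V$ of $n$ elements, and write $f(e\mid S)=f(S+e)-f(S)$. Let $\mathcal C$ be a hereditary family of feasible sets, each of size at most a known number $k$, and let $OPT$ be an optimal feasible set. We may assume that $f(\emptyset)=0$, that $f(OPT)>0$, and that all singletons are feasible. We write $\log$ for the binary logarithm, and $O_\varepsilon$ hides factors polynomial in $1/\varepsilon$.

**Greedy and $p$-systems.** Greedy breaks ties by a fixed order. We call it *$\alpha$-approximate* for $\mathcal C$ if it has ratio $\alpha$ on every subset of $V$ and every monotone submodular objective. The family $\mathcal C$ is a *$p$-system* if $|I|\le p|B|$ whenever $B$ is a maximal feasible subset of some set $U$ and $I\subseteq U$ is feasible.

Greedy is $1/(p+1)$-approximate for $p$-systems [11, 5]. Conversely, if Greedy is $\alpha$-approximate, then $\mathcal C$ is a $(1/\alpha)$-system. To see this, give the elements of $B$ weight slightly above $1$ and those of $U\setminus B$ weight $1$, so that Greedy on $U$ returns $B$.

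**Lovász extension.** The extension $\widehat f(x)=\int_0^1f(\{e:x_e\ge u\})\,du$ is convex. Hence, if a random set $S\subseteq OPT$ contains each element of $OPT$ with probability at least $q$, then

$$\mathbb E f(S)\ge\widehat f(\mathbb E1_S)\ge q\,f(OPT).\tag{1}$$

### 2.1 Related Work

**RandGreedi and multilevel accumulation.** With one accumulation step, RandGreedi has ratio $\alpha/2$ [2]. For a cardinality constraint, Mirrokni and Zadimoghaddam [20] reach about $0.545$ in one step by copying elements to several machines. They remark that further levels of compression cost accuracy. The closest results to ours are those of Gopal et al. [12] and Lucic et al. [19] shown in the table. Constant ratios are also known when samples or intermediate solutions can be broadcast to the machines [17, 3, 18]. An upward pass through a tree offers no such feedback.

**Other work.** The streaming algorithms that we simulate are known, and we reprove their guarantees in the form we need.

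- For cardinality we use the threshold rule of Badanidiyuru et al. [1], with the pruning of thresholds due to Kazemi et al. [15].
- For matroids we use the algorithm of Feldman et al. [9], whose ratio is optimal for single-pass streams [14].
- For $p$-systems we use the weight classes of Crouch and Stubbs [6] and Haba et al. [13], with a simpler final step.

Our contribution is their simulation on a tree. Feldman et al. [8] simulate streaming algorithms for symmetric functions on trees, whereas the outputs here depend on the arrival order. Selecting at random, so that no particular element is likely to matter, is an idea from deletion-robust optimization [16]. Our hard objective for cardinality is a version of the coverage function of Feldman et al. [10]. Buchbinder et al. [4] use a layered $p$-system with a linear objective to prove hardness in streams, and our hard $p$-system is of the same kind.

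## 3 Description of Our Algorithm

**Accumulation tree.** The tree $T(m,L,b)$ is the complete $b$-ary tree with $m=b^L$ leaves at level $0$ and its root at level $L\ge1$. Our approximation guarantees do not use the number of children of the root. They therefore extend to other values of $m$ by leaving at most half of the machines idle.

In a *tree algorithm*, every node other than the root sends one message to its parent. A node holds the elements placed on it or sent to it. It can query $f$ and $\mathcal C$ only on sets of elements that it holds, and it can forward or output only those elements. The algorithm has *capacity* $K$ if no message ever contains more than $K$ elements. Messages may also carry other data; ours carry $O(1)$ numbers per element. GreedyML is a tree algorithm of capacity $k$.

**Selection rules.** A *rule* is a deterministic test that, given a sequence $\sigma$ and an element $e\notin\sigma$, accepts or rejects $e$ using queries on subsets of $\sigma+e$.

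An element $e$ is *open* for $\sigma$ if $e\notin\sigma$ and every prefix of $\sigma$ accepts $e$, including the empty prefix and $\sigma$ itself. Otherwise $\sigma$ *settles* $e$. A settled element stays settled when $\sigma$ is extended. A *run* is a sequence built by repeatedly appending an open element. The rule has *length* $s$ if no run has more than $s$ elements.

**Randomness.** Each element is placed on a uniformly random leaf, independently of the others. The nodes also use private coins. For matroids only, they share a random tape that fixes the rule. Given $\varepsilon\in(0,1)$, set

$$\theta=\frac\varepsilon9,\qquad \eta=\theta^2,\qquad H=\lceil\theta^{-2}\rceil,\qquad R=\lceil\theta^{-2}\ln(L/\theta)\rceil,\qquad \lambda=\frac{\theta\eta}{2R}.$$

For a rule of length $s$, SieveML executes $H$ *copies* of the recurrence below. The copies use the same placement and independent coins. In each copy, every element $x$ has an independent exponential *lifetime* $\xi(x)$ of mean $1$, and an *age* that starts at $0$. The age is retained as the element moves up the tree.

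**Recurrence relation.** In one copy, a node other than the root computes a *pool* $P$ and runs $\sigma_1,\dots,\sigma_R$ as follows.

1. *Inherit.* At a leaf, $P$ is the local data and all runs are empty. At an internal node, $P$ is the union of the children's pools. Independently for each $r$, the run $\sigma_r$ is the $r$-th run of a uniformly random child.
2. *Extend.* For $r=1,\dots,R$ in turn, perform the following *phase*. Let $j_0$ be the initial length of $\sigma_r$, and start a clock at $t=0$. All elements of $P$ that are currently open for $\sigma_r$ age at unit rate. An element whose age reaches its lifetime moves from $P$ to the end of $\sigma_r$. An element whose age reaches $\eta$ is deleted from $P$. The phase ends as soon as
$$t=\lambda\left(\frac1L+\sqrt{\frac{|\sigma_r|}{s}}-\sqrt{\frac{j_0}{s}}\right).\tag{2}$$
3. *Prune.* Delete from $P$ every element that is open for fewer than $\theta R$ of the runs. Send $P$ and the runs to the parent.

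Every appended element postpones the deadline (2), so the node spends time only while a run is making progress. The clock is simulated event by event, and we count real arithmetic at unit cost.

The root chooses a uniformly random run among those it receives in the first copy. It then scans the pools of all $H$ copies and appends each element that is open when scanned. The result is the *final run*.

We call $x$ *passive* in a copy if $\xi(x)>\eta$. A passive element is never appended below the root. In that copy it therefore has no effect on the runs, on the durations of the phases, or on the fate of any other element.

**A variant for shallow trees.** For the guarantee $\alpha/(L+1)$ we use a simpler recurrence, based on the filtering step of [3]. Each element has one independent bit per level, equal to $1$ with probability $\varepsilon/L$. Pools are inherited as in Step 1.

Consider a non-root node $v$ with pool $P$, and let $A_v\subseteq P$ consist of the elements whose bit for its level is $1$. The node forwards the pool $\{x\in P:x\in\mathrm{Greedy}(A_v+x)\}$. It also forwards the best solution $\mathrm{Greedy}(A_u)$ over the nodes $u$ of its subtree. The root runs Greedy on its pool and returns the best solution it has seen.

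## 4 Analysis of Our Algorithm

We derive Theorem 7 from six lemmas. Lemma 1 bounds the messages. Lemmas 2 and 3 lead to Lemma 4, which says that the final run settles each element with high probability. Lemma 5 converts this into objective value, and Lemma 6 treats the variant. Proofs not given here are in the appendices.

**Lemma 1.** *Fix a non-root node and $z\ge1$, and let $j$ be the length of its longest run after Step 2, over all copies. With probability at least $1-HR\mathrm e^{-z}$, its message contains*
$$O_\varepsilon\big((\sqrt{sj}+Lz)\log 2L\big)$$
*elements. This also holds conditionally on the placement and on the actions taken at all lower levels.*

Fix an element $e$, and execute one copy on $V\setminus\{e\}$. For a non-root node $v$, let $C_v$ be the fraction of its outgoing runs that settle $e$. Let $q=\mathbb EC_w$ for a child $w$ of the root. Call a leaf *safe* if the $L$ non-root nodes on its path all satisfy $C_v\le1-\theta$, and their phases have total duration less than $\eta$.

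**Lemma 2.** *Every leaf is safe with probability at least $1-q-6\theta$.*

The copies share the placement, so they are dependent. However, each copy depends on only a small random part of the placement, and the next standard estimate shows that this makes them nearly uncorrelated.

**Lemma 3.** *Let $\pi=(\pi_x)$ have finitely many independent coordinates, and let $\omega$ be independent of $\pi$. Suppose that a set $A=A(\omega)$ contains each index independently with probability at most $\eta$. If $Z$ is a bounded function of $\omega$ and $(\pi_x)_{x\in A}$, then $\operatorname{Var}\mathbb E[Z\mid\pi]\le\eta\operatorname{Var}Z$.*

**Lemma 4.** *For every rule and every $e\in V$, the final run settles $e$ with probability at least $1-\varepsilon$.*

*Proof.* Couple each copy with its execution on $V\setminus\{e\}$. The two have the same runs and durations if $e$ is passive in that copy, which has probability at least $1-\eta$.

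If $q\ge1-8\theta$, the run chosen by the root already settles $e$ with probability at least $q-\eta\ge1-9\theta$.

Suppose that $q<1-8\theta$, and condition on the leaf of $e$. Let $Z_i$ indicate that, in copy $i$, the element $e$ is passive and its leaf is safe. If $Z_i=1$, then $e$ is neither deleted for its age nor pruned. It reaches the root, and so the final run settles it. By Lemma 2,
$$\mu:=\mathbb EZ_i\ge1-q-6\theta-\eta>\theta.$$

Given the placement $\pi$ of $V\setminus\{e\}$, the variables $Z_i$ are independent and identically distributed. Moreover, $Z_i$ depends on $\pi$ only through the elements that are not passive in copy $i$. Lemma 3 gives, for $i\ne i'$,
$$\operatorname{Cov}(Z_i,Z_{i'})=\operatorname{Var}\mathbb E[Z_i\mid\pi]\le\eta\mu.$$
The average of the $Z_i$ thus has variance at most $(1/H+\eta)\mu\le2\theta^2\mu$. By Chebyshev's inequality, it is zero with probability at most $2\theta^2/\mu<2\theta$. ∎

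Let $M=\max_{e}f(\{e\})$ and $Q=\lceil2k/\varepsilon\rceil$.

**Lemma 5.** *For each threshold $\tau>0$ and each constraint below, there is a polynomial-time rule that rejects every $e$ with $f(\{e\})<\tau$ and has the stated properties. Here $\sigma$ is any run, $O$ is any feasible set whose elements are all settled by $\sigma$, and $S$ is a feasible set computed from $\sigma$ in polynomial time.*

*(a) For a cardinality constraint, the length is $k$. We have $f(\sigma)\ge\tau|\sigma|$ and $f(\sigma)\ge\min\{k\tau,\ f(O)-k\tau\}$.*

*(b) For a matroid, the length is $O_\varepsilon(k\log2k)$. If $M\le Q^2\tau$, then with probability at least $1-\varepsilon$ over the shared tape, all $\sigma$ and $O$ satisfy $f(O)\le(3.1463+O(\varepsilon))\,\mathbb Ef(S)+2k\tau$. The expectation is over the computation of $S$.*

*(c) For a $p$-system, the length is $O_\varepsilon(k\log2k)$. If $M\le Q^2\tau$, then $f(O)\le4p(p+1)f(S)+k\tau$.*

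**Lemma 6.** *If Greedy is $\alpha$-approximate, the variant for shallow trees has expected ratio at least $(1-\varepsilon)\alpha/(L+1)$. With probability at least $1-\varepsilon$, all its messages contain $O_\varepsilon((k+\log m)L)$ elements.*

**Theorem 7.** *Let $T(m,L,b)$ be an accumulation tree and let $\varepsilon\in(0,1)$. There are polynomial-time tree algorithms with the following expected approximation ratios and capacities. In (c) and (d), Greedy is $\alpha$-approximate for the constraint.*

| | Constraint | Ratio | Capacity |
|---|---|---|---|
| (a) | Cardinality | $1/2-\varepsilon$ | $O_\varepsilon((k+\log^3m)\log2L)$ |
| (b) | Matroid | $0.3178-\varepsilon$ | $O_\varepsilon((k\log2k+\log^2m)\log2L)$ |
| (c) | Hereditary | $(1-\varepsilon)\alpha^2/(4+4\alpha)$ | $O_\varepsilon((k\log2k+\log^2m)\log2L)$ |
| (d) | Hereditary | $(1-\varepsilon)\alpha/(L+1)$ | $O_\varepsilon((k+\log m)L)$ |

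*Proof.* It suffices to prove the ratios with $O(\varepsilon)$ in place of $\varepsilon$. We first allow messages of any size, and enforce the capacity at the end. Part (d) then follows from Lemma 6.

*Thresholds.* For (a), imagine one independent execution of SieveML for every threshold $\tau$ that is an integer power of $1+\varepsilon$, and put $\kappa=2k$. For (b) and (c), use the integer powers of $Q$, and put $\kappa=Q^2$. A node performs only a few of these executions, chosen by a number $\beta$ that it passes upward.

A leaf initializes $\beta$ to its largest singleton value. An internal node initializes $\beta$ to the largest value reported by its children. The node processes the thresholds in $[\beta/\kappa,\beta]$. In case (a), it then raises $\beta$ to the largest value of a run it has produced, if that is larger. Finally it sends $\beta$ and the messages for the thresholds in the current interval $[\beta/\kappa,\beta]$.

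For any threshold above $\beta$, every element of the subtree is rejected, so the omitted message is empty. Any threshold below $\beta/\kappa$ is ignored by all ancestors, because $\beta$ never decreases. Hence every threshold processed at the root has been simulated exactly. The root returns the best of the resulting solutions.

*Ratio in (a).* At the root, $M\le\beta\le f(OPT)\le kM$. The root therefore processes the threshold $\tau$ with
$$\frac{f(OPT)}{2k}\le\tau<(1+\varepsilon)\frac{f(OPT)}{2k}.$$
Let $\sigma$ be its final run, and let $O$ be the set of elements of $OPT$ that $\sigma$ settles. Lemma 4 and (1) give $\mathbb Ef(O)\ge(1-\varepsilon)f(OPT)$. Since $2k\tau\ge f(O)$, Lemma 5(a) gives $f(\sigma)\ge f(O)-k\tau$. Thus
$$\mathbb Ef(\sigma)\ge\left(\frac12-\frac{3\varepsilon}2\right)f(OPT).$$

*Ratios in (b) and (c).* Here $\beta=M$ at the root. The root processes the threshold $\tau\in[M/Q^2,M/Q)$, which satisfies $2k\tau\le\varepsilon f(OPT)$. Conditionally on the shared tape the rule is fixed, so again $\mathbb Ef(O)\ge(1-\varepsilon)f(OPT)$. The ratios follow from Lemma 5(b) and from Lemma 5(c) with $p=1/\alpha$.

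*Message sizes.* Choose $z$ in Lemma 1 so that its bound holds for all nodes and all processed thresholds with probability at least $1-\varepsilon/m$. The conditional form of the lemma allows this union bound, although the thresholds are chosen adaptively.

In (b) and (c), a node processes at most three thresholds, so $z=O_\varepsilon(\log m)$ suffices. The stated size follows from $j\le s$ and $L\le\log m$.

In (a), a node processes $O_\varepsilon(\log2k)$ thresholds, so $z=O_\varepsilon(\log(m+k))$ suffices. A run for threshold $\tau$ has length at most $\beta/\tau$, where $\beta$ is the outgoing value. The terms $\sqrt{sj}$ therefore sum to at most
$$\sum_{\tau\ge\beta/(2k)}\sqrt{k\beta/\tau}=O(k/\varepsilon).$$
The terms $Lz$ sum to $O_\varepsilon(\log^3(m+k))=O_\varepsilon(k+\log^3m)$.

*Enforcing the capacity.* A node whose message would exceed the bound sends a failure flag instead, and the root then returns $\emptyset$. This loses at most $(\varepsilon/m)f(OPT)$ in expectation, which suffices for (a) and (b).

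For (c) and (d) the loss must be small relative to the ratio. Since $\mathcal C$ is always a $k$-system, we may assume that $\alpha\ge1/(k+1)$. It is then enough to reduce the failure probability by a further factor $O(k^2L)$.

In (d), the proof of Lemma 6 does this within the stated capacity. In (c), we apply the last assertion in the proof of Lemma 1: if the pool bound is enlarged by a constant factor, the failure probability of a phase is also at most $\mathrm e^{-z-s/L}$. Taking $s\ge k$ and increasing $z$ by $O(\log m)$ then suffices, because $\mathrm e^{-k/L}\le2L^2/k^2$. ∎

The dependence on the depth also improves when messages are no larger than those of GreedyML.

**Corollary 8.** *There is a constant $C$ such that, for $k\ge C\log^4m$, tree algorithms of capacity $k$ achieve ratio $\Omega(1/\log2L)$ for a cardinality constraint, and ratio $\Omega(\alpha^2/(\log2k\,\log2L))$ for any hereditary constraint.*

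*Proof.* Restrict the feasible sets to size at most $k'$. This preserves the property of being a $p$-system, which is all that Theorem 7(c) uses. By subadditivity, it reduces the optimum by a factor of at most $\lceil k/k'\rceil$.

Apply Theorem 7 with $\varepsilon=1/4$, taking $k'=\lfloor ck/\log2L\rfloor$ in (a) and $k'=\lfloor ck/(\log2k\log2L)\rfloor$ in (c). Since $\log2L\le\log m$, the capacity is at most $k$ when $c$ is a small enough constant and $C$ is large enough. If $k'=0$, return the best singleton, whose ratio is at least $1/k$. ∎

## 5 Limits of Accumulation Trees

We first show that no analysis of GreedyML could give Theorem 7. Recall that an internal node of GreedyML runs Greedy on the union of its children's solutions. It forwards the better of the result and the solution of its first child.

**Theorem 9.** *For every tree $T(m,L,b)$, there is a weighted coverage function with a cardinality constraint on which the expected ratio of GreedyML is at most $33b/m$.*

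*Proof.* We may assume that $m/b>33$, so $m>66$. Let $k$ be even and tend to infinity. The ground set consists of a set $O$ of size $k$, a set $U$ of size $km/2$, and $km$ elements of each of $k$ *types*. Let $\mathrm{ty}(S)$ count the types present in $S$. With $A=30kb/m$, define
$$f(S)=|S\cap O|+A\left[1-\left(1-\frac{1.1}k\right)^{|S\cap U|}\left(1-\frac{\mathrm{ty}(S)}k\right)\right].$$
The bracket is the probability of a union of events, so $f$ is a weighted coverage function. Indeed, the types correspond to the cells of a uniform partition, and the elements of $U$ to further independent events of probability $1.1/k$.

Since $1.1A/k<1$, Greedy first takes elements of $O$, then elements of $U$, and then new types. With probability $1-o(1)$, each leaf has $(1/m+o(1))k$ elements of $O$, has $(1/2+o(1))k$ elements of $U$, and has every type. Each leaf solution then has value at least
$$A\left[1-\mathrm e^{-0.55}(1/2+1/m)-o(1)\right]>0.702A.$$

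A union of $b$ leaf solutions contains $(b/m+o(1))k$ elements of $O$ and at least $(1-o(1))k$ elements of $U$. On this union Greedy takes no typed element, and so obtains at most
$$A\left[1/30+1-\mathrm e^{-1.1}+o(1)\right]<0.701A.$$
By induction, every node forwards a leaf solution. The output thus has value at most $(1/m+o(1))k+A\le31kb/m$, while $f(OPT)\ge k$. The expected ratio is at most $31b/m+o(1)$. ∎

We now consider arbitrary tree algorithms, with unlimited computation, shared randomness, and unlimited additional data in their messages. The next lemma shows that a random partition can imitate an adversarial stream. Frequent elements must be discarded at low levels, before rare elements have been seen.

**Lemma 10.** *Let $K\ge k$, $\delta\in(0,1)$, and $L\ge t\lceil\log_b(14K^3/\delta^2)\rceil$. There are disjoint layers $V_1,\dots,V_t$, each of size at least $k$, with the following property.*

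*Let $k_1+\dots+k_t\le k$. Suppose we are given a reference instance $\mathcal I_\emptyset$ on $V=\bigcup_iV_i$, and an instance $\mathcal I_O$ for every $O\subseteq V$ with $|O\cap V_i|=k_i$ for all $i$. Suppose that, for each $i$, the instances $\mathcal I_O$ and $\mathcal I_\emptyset$ have the same restriction to every $U\subseteq V_1\cup\dots\cup V_i$ for which $U\cap O$ is a single element of $V_i$.*

*Then for every tree algorithm of capacity $K$ there is an $O$ such that, on $\mathcal I_O$, no element of $O$ reaches the root with probability at least $1-\delta$.*

**Theorem 11.** *Consider any tree algorithm of capacity $K\ge k$.*

*(a) Let $\varepsilon\in(0,1)$ and $t=\lceil(2/\varepsilon)^4\rceil$, and let $k$ be a multiple of $t$. If $L\ge t\lceil\log_b(56K^3/\varepsilon^2)\rceil$, the algorithm has expected ratio at most $1/2+\varepsilon$ on some weighted coverage function with cardinality constraint $k$.*

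*(b) Let $p\ge2$ and $1\le t\le p$ be integers, and let $k=p^2\sum_{i=0}^{t-1}(2p)^i$. If $L\ge t\lceil\log_b(14K^3p^4)\rceil$, the algorithm has expected ratio at most $3/(tp)$ on some linear function over a $2p$-system.*

In (b), Greedy is $\alpha$-approximate with $\alpha=1/(2p+1)$. Taking $t=p$ gives the bound $O(\alpha^2)$. For fixed $\varepsilon$ and $p$, both depth conditions eventually hold if $L\to\infty$ and $K=m^{o(1)}$. When $b\ge14K^3p^4$, we may take $t=\min\{L,p\}$ at any depth. The resulting bound $O(\max\{\alpha^2,\alpha/L\})$ matches Theorem 7(c) and (d).

*Proof of (a).* Put $\kappa=t+\sqrt t$, $a_i=\sqrt{1-i/\kappa}$, and $\gamma_i=\ln(a_{i-1}/a_i)$. For $1\le i\le t$,
$$\gamma_ia_{i-1}^2\le\frac{\kappa-i+1}{2\kappa(\kappa-i)}\le\frac{1+1/\sqrt t}{2\kappa}=\frac1{2t}.\tag{3}$$

Use Lemma 10 with $k_i=k/t$ and $\delta=\varepsilon/2$. Take independent events $B_x$, with $\Pr[B_x]=1-\mathrm e^{-\gamma_it/k}$ for $x\in V_i$. Let $\Omega_i$ be the event that no $B_o$ with $o\in O\cap(V_1\cup\dots\cup V_i)$ occurs, so that $\Pr[\Omega_i]=a_i$. An element $x\in V_i$ covers $B_x\cap\Omega_{i-1}$, and $f_O(S)$ is the probability covered by $S$. Then $f_O(O)=1-a_t\ge1-t^{-1/4}$.

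Define the reference function, which is monotone and submodular, by
$$f_\emptyset(S)=\int_0^1\left(1-\mathrm e^{-y(u)}\right)du,\qquad y(u)=\frac tk\sum_{j:\,u\le a_{j-1}}\gamma_j|S\cap V_j|.$$
Suppose that $S\subseteq V_1\cup\dots\cup V_i$ and $S\cap O\subseteq V_i$. The partition into the cells $\Omega_{j-1}\setminus\Omega_j$ for $j<i$, together with $\Omega_{i-1}$, is independent of $(B_x)_{x\in S}$. Conditioning on the cell gives $f_O(S)=f_\emptyset(S)$. This verifies the hypothesis of Lemma 10. With $i=t$, it also applies to every $S$ disjoint from $O$.

The inequality $\mathrm e^{-y}\ge u(1-y-\ln u)$ and (3) show that, for $|S|\le k$,
$$f_\emptyset(S)\le\int_0^1(1-u+u\ln u)\,du+\frac tk\sum_j|S\cap V_j|\,\frac{\gamma_ja_{j-1}^2}2\le\frac14+\frac14.$$
Hence the expected ratio is at most $\frac{1/2}{1-t^{-1/4}}+\delta\le\frac12+\varepsilon$. ∎

*Proof of (b).* Put $r_i=p(2p)^{t-i}$, and use Lemma 10 with $k_i=pr_i$ and $\delta=1/(tp)$. Elements of $V_i$ have weight $1/r_i$. Write $S_i=S\cap V_i$. A set $S$ is feasible in $\mathcal I_O$ if, for every $i$:

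1. $|S_i|\le r_i$ or $S_i\subseteq O$; and
2. $|S_i\setminus O|\le r_i/p$ or $S$ contains no element of a later layer.

These conditions are hereditary, and taking $O=\emptyset$ defines the reference instance. The hypothesis of Lemma 10 holds. Indeed, on such a set $U$, condition 2 is automatic for layer $i$, and a single element of $O$ does not affect condition 1.

The set $O$ is feasible and has value $tp$. A feasible set disjoint from $O$ has value at most $1+(t-1)/p\le2$. The expected ratio is therefore at most $2/(tp)+\delta=3/(tp)$.

It remains to check that the constraint is a $2p$-system. Let $B$ be a maximal feasible subset of some $U$, and let $I\subseteq U$ be feasible. Let $j$ be the first index with $|B_j\setminus O|>r_j/p$, or let $j=t$ if there is none.

We claim that $|I_i|\le p|B_i|$ for $i\le j$. This is clear if $I_i\subseteq B$. Otherwise choose $x\in I_i\setminus B$. The set $B+x$ is infeasible, and by the choice of $j$ it violates a condition for layer $i$. If it violates condition 1, then $|B_i|\ge r_i$, while $|I_i|\le pr_i$. If it violates condition 2, then $x\notin O$ and $|B_i|\ge r_i/p$, while $|I_i|\le r_i$ because $I_i\not\subseteq O$. This proves the claim.

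Finally, if $j<t$, then $\sum_{i>j}|I_i|\le2pr_{j+1}=r_j\le p|B_j|$. Thus $|I|\le2p|B|$. ∎

## 6 Conclusion and Future Work

One random partition and one upward pass suffice for an approximation ratio that is independent of the accumulation tree. On deep trees with small messages, the optimal ratio is $1/2$ for a cardinality constraint and $\Theta(\alpha^2)$ for general hereditary constraints.

We do not know whether capacity $O(k)$ permits a constant ratio, or whether our matroid ratio is optimal on trees. The hidden dependence on $\varepsilon$ is large, about $\varepsilon^{-8}$ per threshold in Lemma 1, and we have not implemented the algorithm. Reducing this dependence would be the first step toward a practical version.

## A Selection Rules and Complexity

This appendix proves Lemma 5.

**Cardinality constraints (after [1]).** Accept $e$ if $|\sigma|<k$ and $f(e\mid\sigma)\ge\tau$. Then $f(\sigma)\ge\tau|\sigma|$, which proves the claim when $|\sigma|=k$. If $|\sigma|<k$, every $o\in O\setminus\sigma$ has gain less than $\tau$ with respect to some prefix. By submodularity $f(o\mid\sigma)<\tau$, so $f(O)\le f(\sigma)+k\tau$.

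**Matroid constraints (after [9]).** Let $F(y)$ be the expected value of $f$ on a set that contains each $x$ independently with probability $y_x$. The derivative $\partial_xF$ does not depend on $y_x$ and is nonincreasing in the other coordinates. Put
$$\gamma=1.146,\qquad h=\lceil8/\varepsilon\rceil,\qquad c=1+\gamma/h\le\gamma,\qquad \tau_i=c^i\tau.$$
A run determines a vector $y$ and independent sets $A_i$ for the indices $i\ge0$ with $\tau_i\le Q^2\tau$. Initially $y=0$ and the sets are empty. For larger $i$ we put $A_i=\emptyset$.

The rule rejects $e$ unless $\tau\le f(\{e\})\le Q^2\tau$. Otherwise it computes an estimate $w(e)$, which we assume for now satisfies
$$\partial_eF(y)-\varepsilon\tau\le w(e)\le\partial_eF(y).\tag{4}$$
Let $J$ consist of the indices $i$ in the above range for which $\tau_i\le w(e)$ and $A_i+e$ is independent. The rule accepts if $J\ne\emptyset$. Appending $e$ adds it to $A_i$ for each $i\in J$ and sets
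$$y_e=\sum_{i\in J}\frac{\tau_i}{h\,w(e)}\le\frac{c}{h(c-1)}\le1.$$
Each $A_i$ has at most $k$ elements, so the length is $O(kh\log Q)$.

Let $W=\frac1h\sum_i\tau_i|A_i|=\sum_{x\in\sigma}y_xw(x)$. Raising the coordinates of $y$ in the order of the run and using (4) gives $F(y)\le(1+\varepsilon)W$.

For $o\in O$, let $w(o)$ be its estimate at the prefix where it was appended or first rejected; take $w(o)=0$ if $f(\{o\})<\tau$. In all cases $\partial_oF(y)\le w(o)+\tau$. If $w(o)\ge\tau_i$, then $A_i$ spans $o$, so at most $|A_i|$ elements of $O$ have $w(o)\ge\tau_i$. Also
$$w(o)\le\tau+(c-1)\sum_{i:\,\tau_i\le w(o)}\tau_i.$$
Summing over $O$ gives $\sum_ow(o)\le k\tau+\gamma W$. Hence
$$f(O)\le F(y)+\sum_{o\in O}\partial_oF(y)\le(1+\gamma+\varepsilon)W+2k\tau.\tag{5}$$

To compute $S$, note that $A_i$ spans $A_{i'}$ whenever $i'>i$. For each residue $j$ modulo $h$, scan the sets $A_i$ with $i\equiv j$ in decreasing order of $i$, greedily building an independent set $S_j$. After $A_i$ has been scanned, $S_j$ is a basis of its span. The part $B_i$ taken from $A_i$ therefore has size $|A_i|-|A_{i+h}|$.

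Define $y'_x=\sum_{i:\,x\in B_i}\tau_i/(h\,w(x))$. Then $y'\le\frac1h\sum_j1_{S_j}$, so $y'$ lies in the matroid polytope. Also $y'\le y$, so raising its coordinates in the order of the run gives
$$F(y')\ge\sum_xy'_xw(x)=\frac1h\sum_i\tau_i(|A_i|-|A_{i+h}|)\ge(1-c^{-h})W.$$
Pipage rounding [5] converts any point $y'$ of the matroid polytope, in polynomial time, into a random independent set $S$ with $\mathbb Ef(S)\ge F(y')$. The claim follows from (5), since $c^{-h}=\mathrm e^{-\gamma}+O(\varepsilon)$ and $(1+\gamma)/(1-\mathrm e^{-\gamma})<3.1463$.

It remains to obtain (4). For each length $j\le s$, the shared tape supplies a separate block of $N$ uniform vectors in $[0,1]^j$. For a run $(x_1,\dots,x_j)$, a vector $u$ defines the sample $\{x_l:u_l\le y_{x_l}\}$. Let $w(e)$ be the average gain of $e$ over these samples, minus $\varepsilon\tau/2$.

The vector $y$ depends only on the run and the earlier blocks, and the gains lie in $[0,Q^2\tau]$. Apply Hoeffding's inequality and a union bound over at most $(n+1)^{s+1}$ pairs $(\sigma,e)$. A polynomial $N$ makes (4) hold for all pairs with probability at least $1-\varepsilon$.

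**$p$-systems (after [6, 13]).** Put $w(e)=f(e\mid\sigma)$, and reject $e$ unless $\tau\le w(e)\le Q^2\tau$. Otherwise its *class* is $i=\lfloor\log(w(e)/\tau)\rfloor$. Accept $e$ if $I_i+e$ is feasible, where $I_i$ consists of the elements appended with class $i$. An appended element keeps its weight $w(e)$. The length is $O(k\log Q)$.

Let $W=\sum_i2^i\tau|I_i|$, so that $f(\sigma)=\sum_{x\in\sigma}w(x)\le2W$. Each $o\in O\setminus\sigma$ was rejected by some prefix, either with gain below $\tau$ or with some class $i$. Let $O_i$ consist of those rejected with class $i$. By heredity, $I_i$ is a maximal feasible subset of $I_i\cup O_i$, so $|O_i|\le p|I_i|$. Therefore
$$f(O)\le2W+2pW+k\tau.$$

Build $S$ by scanning $\sigma$ in decreasing order of weight and adding each element that preserves feasibility. For $u\in(2^{i-1}\tau,2^i\tau]$, the set $\{x\in S:w(x)\ge u\}$ is a maximal feasible subset of $\{x\in\sigma:w(x)\ge u\}$, and the latter contains $I_i$. It thus has at least $|I_i|/p$ elements. Integrating over $u$ and using submodularity gives $f(S)\ge\sum_{x\in S}w(x)\ge W/(2p)$. This completes the proof of Lemma 5. ∎

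**Computational and communication complexity.** For each run, a node tests each pool element against at most $s+1$ prefixes. In Theorem 7(a) and (c), a test takes $O(1)$ oracle calls. Up to factors polynomial in $1/\varepsilon$ and $\log(mk)$, a leaf therefore makes $O(nk/m)$ calls in expectation. An internal node receives $O(bk)$ elements and makes $O(bk^2)$ calls, up to the same factors. These are the costs of GreedyML.

## B Omitted Proofs

### B.1 Proof of Lemma 1

Consider one phase. Let $N(t)$ be the number of pool elements that are open for its run at time $t$, and let $a(t)$ be the number appended so far. The function $N$ is nonincreasing.

Given the actions taken so far, the remaining lifetimes of the pool elements are independent exponentials of mean $1$. So $a$ jumps at rate $N(t)$, and
$$2^{-a(t)}\exp\left(\tfrac12\int_0^tN(u)\,du\right)$$
is a martingale that starts at $1$. The end of the phase is a bounded stopping time. Let $t$, $a$, and $N$ now denote the final values. By Markov's inequality, with probability at least $1-\mathrm e^{-z}$,
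$$Nt\le2a+2z.$$

If $a>0$, equation (2) gives $t\ge\lambda a/(2\sqrt{sj})$. It always gives $t\ge\lambda/L$. Hence
$$N\le\frac{4\sqrt{sj}+2Lz}{\lambda}.\tag{6}$$

Suppose that (6) holds for all $HR$ phases of the node. Later phases only shrink the pool, and each element that survives pruning is open for at least $\theta R$ runs. Each copy therefore sends a pool of at most $(4\sqrt{sj}+2Lz)/(\lambda\theta)$ elements. Its runs contain at most $Rj\le R\sqrt{sj}$ elements. Summing over the $H$ copies proves the lemma.

Finally, replace $z$ by $z+s/L$ in (6). This shows that $N\le(6s+2Lz)/\lambda$, except with probability at most $\mathrm e^{-z-s/L}$ per phase. ∎

### B.2 Proof of Lemma 2

The distribution of the execution is invariant under automorphisms of the tree. We may therefore take the leaf to be uniformly random and independent of the execution.

*Duration.* The initial $r$-th run at a node of level $\ell\ge1$ has the same distribution as the outgoing $r$-th run at a node of level $\ell-1$. The expectations of (2) thus telescope along the path. Their sum is at most $\lambda(L\cdot\frac1L+1)=2\lambda$ for each $r$. By Markov's inequality, the total duration reaches $\eta$ with probability at most $2R\lambda/\eta=\theta$.

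*Sampling noise.* For an internal non-root node $v$, let $C_v^-$ be the fraction of its inherited runs that settle $e$. Then $C_v\ge C_v^-$. With $u$ ranging over the children of $v$, define
$$\Delta_v=C_v^--\frac1b\sum_uC_u,\qquad Y_v=\Delta_v+\frac1b\sum_uY_u,$$
and put $Y_v=0$ at the leaves. Thus $Y_v$ is the sum of $b^{-d}\Delta_{v'}$ over the internal nodes $v'$ of the subtree of $v$, where $d$ is the distance from $v$ to $v'$.

Fix the placement and the lifetimes, and reveal the random choices of children from the bottom up. Each of the $R$ choices at $v'$ contributes to $Y_v$ a martingale difference that lies in an interval of length $b^{-d}/R$. The squares of these lengths sum to at most
$$\sum_{d\ge0}b^dR\left(\frac{b^{-d}}R\right)^2\le\frac2R.$$
So $\mathbb EY_v=0$, and the Azuma–Hoeffding inequality gives $\Pr[Y_v\ge\theta]\le\mathrm e^{-R\theta^2}\le\theta/L$. The probability that some node of the path has $Y_v\ge\theta$ is at most $\theta$.

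*A maximal inequality.* Put $D_v=C_v-Y_v$. At a leaf, $D_v\ge0$. At an internal node,
$$D_v\ge C_v^--Y_v=\frac1b\sum_uD_u.\tag{7}$$
In particular, all $D_v$ are nonnegative.

Fix a child $w$ of the root. Consider the topmost nodes $v$ in its subtree with $D_v\ge1-2\theta$. Their subtrees are disjoint. Applying (7) repeatedly down to these nodes shows that they cover at most a fraction $D_w/(1-2\theta)$ of the leaves below $w$. Since $\mathbb ED_w=q$, the path contains a node with $D_v\ge1-2\theta$ with probability at most
$$\frac q{1-2\theta}\le q+4\theta.$$

Outside these three events, the duration is less than $\eta$, and $C_v=D_v+Y_v<1-\theta$ along the path. The leaf is therefore safe with probability at least $1-q-6\theta$. ∎

### B.3 Proof of Lemma 3

Let $\phi=\mathbb E[Z\mid\pi]-\mathbb EZ$. The Efron–Stein decomposition [7] writes $\phi=\sum_{S\ne\emptyset}\phi_S$ as a sum of orthogonal terms. Here $\phi_S$ depends only on the coordinates in $S$, and averages to zero over any one of them. Consequently
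$$\psi:=\mathbb E[\phi\mid\omega,(\pi_x)_{x\in A}]=\sum_{\emptyset\ne S\subseteq A}\phi_S,\qquad \mathbb E\psi^2=\sum_{S\ne\emptyset}\Pr[S\subseteq A]\,\mathbb E\phi_S^2\le\eta\,\mathbb E\phi^2.$$
By the Cauchy–Schwarz inequality,
$$\mathbb E\phi^2=\mathbb E[(Z-\mathbb EZ)\phi]=\mathbb E[(Z-\mathbb EZ)\psi]\le\sqrt{\operatorname{Var}Z\cdot\eta\,\mathbb E\phi^2}.$$
Thus $\mathbb E\phi^2\le\eta\operatorname{Var}Z$. ∎

### B.4 Proof of Lemma 6

We use the following lemma of Barbosa et al. [2]: if $\mathrm{Greedy}(A+e)=\mathrm{Greedy}(A)$ for every $e\in B$, then $\mathrm{Greedy}(A\cup B)=\mathrm{Greedy}(A)$. The accounting by levels follows Lucic et al. [19].

Choose an independent uniformly random leaf, and let $v_0,\dots,v_{L-1}$ be the non-root nodes on its path. For $\ell<L$, put
$$O_\ell=\{e\in OPT:e\notin\mathrm{Greedy}(A_{v_\ell}+e)\}.$$
Let $O_L$ be the part of $OPT$ in the pool of the root. The cited lemma gives $f(\mathrm{Greedy}(A_{v_\ell}))\ge\alpha f(O_\ell)$ for $\ell<L$. The output therefore has value at least $\alpha f(O_\ell)$ for every $\ell\le L$.

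Fix $e\in OPT$, and condition on all its bits being $0$, which has probability at least $1-\varepsilon$. The sets $A_v$ are then independent of the leaf of $e$. So the probability that $e$ is dropped on its own path equals the probability that $e\in O_0\cup\dots\cup O_{L-1}$. Removing the conditioning, we get
$$\sum_{\ell=0}^L\Pr[e\in O_\ell]\ge1-\varepsilon.$$
Applying (1) to $O_\ell$ with a uniformly random $\ell\in\{0,\dots,L\}$ proves the ratio.

To bound a message, compute $\mathrm{Greedy}(A_v)$ while revealing the bits one at a time. Repeatedly examine the best unexamined pool element that is feasible and has positive gain, and add it to the solution if its bit is $1$. The examined elements are exactly the forwarded pool, and at most $k$ of them have bit $1$.

By a Chernoff bound, for any $z>0$, more than $\lceil(2k+8z)L/\varepsilon\rceil$ elements are examined with probability at most $\mathrm e^{-z}$. There are fewer than $2m$ nodes. Taking $z=O(\log(mk/\varepsilon))$ makes the total failure probability at most $\varepsilon/(mk^2L)$, with messages of $O_\varepsilon((k+\log m)L)$ elements. ∎

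### B.5 Proof of Lemma 10

Let $d=\lceil\log_b(14K^3/\delta^2)\rceil$, $B=b^d$, and $\nu=\lceil2k/\delta\rceil\le3k/\delta$. The level $\ell_i=L-(t-i+1)d$ lies below the root and has $m_i=B^{t-i+1}$ nodes. Choose $|V_i|=\nu Km_i$. The layers after $V_i$ then contain at most $2\nu Km_i/B$ elements in total.

Choose $O$ uniformly at random, as an ordered sample from each layer. Execute the algorithm on $\mathcal I_O$ and on $\mathcal I_\emptyset$ with the same placement and coins. Let $F_i$ be the set of elements sent by the nodes of level $\ell_i$ on $\mathcal I_\emptyset$. This set is independent of $O$ and has size at most $Km_i$.

Consider a sampled element $o\in V_i$, and let $v$ be its ancestor at level $\ell_i$. The probability that the subtree of $v$ contains another element of $O$, or an element of a later layer, is at most
$$\frac{k+2\nu K}{B}\le\frac{7kK}{\delta B}\le\frac\delta{2k}.$$
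If it contains neither, the two instances agree on the data of this subtree, and $v$ sends the same message in both executions. In that case $o$ can reach the root only if $o\in F_i$. Since $o$ is uniform in $V_i$ and independent of $F_i$, we have $\Pr[o\in F_i]\le1/\nu\le\delta/(2k)$.

A union bound over the at most $k$ sampled elements shows that some element of $O$ reaches the root with probability at most $\delta$. By averaging, the same bound holds for some fixed $O$. ∎
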